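# A SHORT CONVERGENCE PROOF FOR YUAN'S DUAL ALGORITHM FOR THE STRICTLY CONVEX CDT SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem for the dual algorithm of Yuan (1991), under the original assumptions that the objective function is strictly convex and the two quadratic constraints are strictly feasible. An exact formula for the dual function shows that the first-order gains of the steps are summable. The optimality residual at an interior iterate is bounded in terms of the step that arrives there, and at a boundary iterate in terms of the step that leaves. It follows that the fourth powers of the residuals are summable and that the primal iterates converge to the solution.

## §1. The Problem

We consider the problem

$$\min_{d\in\Re^n}\ \Phi(d)\equiv g^Td+\tfrac12 d^TBd, \tag{1.1}$$

subject to

$$q_1(d)\equiv\tfrac12(\|d\|^2-\Delta^2)\le 0,\qquad q_2(d)\equiv\tfrac12(\|A^Td+c\|^2-\xi^2)\le 0, \tag{1.2}$$

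where $g\in\Re^n$, $A\in\Re^{n\times m}$, $c\in\Re^m$, $\Delta>0$, and $\|\cdot\|$ is the Euclidean norm. As in Yuan (1991), we assume throughout that $B$ is symmetric positive definite and that

$$\xi>\min_{\|d\|\le\Delta}\|A^Td+c\|. \tag{1.3}$$

Then some point $\hat d$ satisfies both constraints strictly, and the problem has a unique solution $d^*$.

This is the strictly convex case of the CDT subproblem, which arises in trust region methods (Celis, Dennis and Tapia, 1985; Powell and Yuan, 1991). Zhang (1992) reduces it to an equation in one variable, and Li and Yuan (2005) give an algorithm for general symmetric $B$. Our subject is the safeguarded Newton method that Yuan (1991) applies to the dual problem. His main result, Theorem 4.2, says that its optimality residuals tend to zero and its primal iterates tend to $d^*$. His proof, the only one we know of, estimates the angle and the length of each kind of step. It then shows by contradiction that a subsequence of the residuals tends to zero, and finally passes to the whole sequence. We replace these stages by one inequality, (4.1), which holds at every iteration after the first. No result of that paper is assumed.

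Section 2 collects the properties of the dual function, and Section 3 states the algorithm and its basic properties. The theorem is proved in Section 4, and Section 5 compares the two proofs.

## §2. Dual Theory

Write $q=(q_1,q_2)^T$ and $x=(x_1,x_2)^T=(\lambda,\mu)^T\in\Re^2_+$. The Lagrangian $L(d,x)=\Phi(d)+x^Tq(d)$ is quadratic in $d$, with Hessian and minimizer

$$H(x)=B+\lambda I+\mu AA^T\succeq B,\qquad d(x)=-H(x)^{-1}(g+\mu Ac). \tag{2.1}$$

Put $\Psi(x)=L(d(x),x)$ and $w(x)=q(d(x))$, and write $\|u\|_H^2=u^THu$. The following identity is a standard completion of the square.

**Lemma 2.1.** *For all $x,x'\in\Re^2_+$,*

$$\Psi(x')-\Psi(x)=w(x)^T(x'-x)-\tfrac12\|d(x')-d(x)\|^2_{H(x')}. \tag{2.2}$$

*Proof.* Since $L$ is affine in its second argument, $L(d(x),x')=\Psi(x)+w(x)^T(x'-x)$. Expanding $L(\cdot,x')$ about its minimizer shows that the same number equals $\Psi(x')+\frac12\|d(x)-d(x')\|^2_{H(x')}$. ∎

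As $d(x)$ is smooth, (2.2) shows that $\Psi$ is concave with gradient $w$. Moreover $\Psi(x)\le\Phi(\hat d)+x^Tq(\hat d)$, and both components of $q(\hat d)$ are negative. Hence

$$\Omega=\{x\in\Re^2_+:\Psi(x)\ge\Psi(0)\}$$

is convex and compact.

Let $G=-\nabla^2\Psi\succeq0$, $u_i=\nabla q_i(d(x))$ and $C_i=\nabla^2q_i\succeq0$. Differentiating $\nabla_dL(d(x),x)=0$ gives $\partial_id=-H^{-1}u_i$. Since $\partial_iu_i=C_i\partial_id$ and $\partial_iH=C_i$, we obtain

$$G_{ij}=u_i^TH^{-1}u_j,\qquad \partial_i^2w_i=-\partial_iG_{ii}=3(\partial_id)^TC_i(\partial_id)\ge0. \tag{2.3}$$

Thus $w_i$ is a convex function of $x_i$.

We call an index $j$ *binding* at $x$ if $x_j=0$ and $w_j(x)\le0$. The *residual* $r(x)$ is obtained from $w(x)$ by setting the binding components to zero. Consequently

$$w_i(x)\le\|r(x)\|\quad(i=1,2),\qquad x^Tw(x)=x^Tr(x). \tag{2.4}$$

## §3. The Dual Algorithm

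Fix $v\in(0,\frac12)$. A trial point $x'$ is *acceptable* from $x$ if

$$w(x')^T(x'-x)\ge0 \tag{3.1}$$

or

$$\Psi(x')-\Psi(x)\ge v\,w(x)^T(x'-x). \tag{3.2}$$

For a direction $p$ at $x$, let $t(p)$ be the largest $t\in[0,1]$ with $x+tp\in\Re^2_+$. We denote the coordinate vectors by $e_1,e_2$, and the generalized inverse of $G$ by $G^+$. In this notation Yuan's method is as follows.

**Algorithm 3.1.**

*Step 0.* Choose $M_0>0$ and $s_0>0$. Set $x^1=0$ and $k=1$.

*Step 1.* Write $x=x^k$, $w=w(x)$, $G=G(x)$. Stop if $r(x)=0$. Set $M_k=\max\{M_{k-1},\operatorname{tr}G\}$ and $s_k=\max\{s_{k-1},\|w\|/M_k\}$. If an index $j$ is binding, go to Step 4.

*Step 2.* Take $p=G^+w$ if this vector satisfies

$$w^Tp\ge\|w\|^2/M_k,\qquad\|p\|\le s_k. \tag{3.3}$$

Otherwise take $p=w/M_k$, which always satisfies (3.3). If $x_j=0$ and $p_j<0$ for an index $j$, go to Step 4.

*Step 3 (free step).* If $x+t(p)p$ is acceptable, take it as $x^{k+1}$. Otherwise put $t=t(w/M_k)$ and take $x^{k+1}=x+2^{-l}tw/M_k$, where $l\ge0$ is the least integer that makes this point acceptable; if $l>0$, then replace $M_k$ by $2^lM_k/t$. Go to Step 5.

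*Step 4 (axis step).* Let $i$ be the index other than $j$, and put $\tilde x=\max\{0,\,x_i+w_i/G_{ii}\}\,e_i$. If $\tilde x$ is acceptable, take it as $x^{k+1}$. Otherwise take the secant point

$$x^{k+1}=x+\frac{w_i}{a}e_i,\qquad a=\frac{w_i-w_i(\tilde x)}{\tilde x_i-x_i}. \tag{3.4}$$

*Step 5.* Increase $k$ by one and return to Step 1.

We have made explicit that every trial step is truncated to $\Re^2_+$ before it is used, as rule (3.12) of Yuan (1991) prescribes (see also Section 5). If $G_{ii}=0$, then $u_i=0$ by (2.3), so $d(x)$ minimizes $q_i$ and $w_i\le q_i(\hat d)<0$. In that case we read $\tilde x=0$.

We write $d^k=d(x^k)$ and $w^k=w(x^k)$, and define

$$z_k=\|r(x^k)\|,\qquad\sigma_k=(w^k)^T(x^{k+1}-x^k).$$

We call $\sigma_k$ the first-order gain of the step.

**Lemma 3.2.** *If iteration $k$ does not stop, then $x^{k+1}$ is well defined and acceptable, and $\sigma_k>0$. For an axis step we also have*

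$$z_k^2\le M_ks_k|w_i|. \tag{3.5}$$

*Proof.* In Step 3 no index is binding, so each direction $p$ that is used has $p_j\ge0$ whenever $x_j=0$. Hence $t(p)>0$, and $w^Tp>0$ by (3.3). The integer $l$ exists because (3.1) holds for all short steps along $w$.

If Step 4 is entered from Step 1, then $z_k=|w_i|\le M_ks_k$. If it is entered from Step 2, then $w_jp_j<0$, so $z_k^2/M_k\le w^Tp\le w_ip_i\le s_k|w_i|$. This proves (3.5).

In particular $w_i\ne0$. Since $i$ is not binding, $\tilde x_i-x_i$ is nonzero and has the sign of $w_i$. If $w_i>0$, convexity gives $w_i(\tilde x)\ge w_i-G_{ii}(\tilde x_i-x_i)=0$, so $\tilde x$ satisfies (3.1). Therefore $\tilde x$ can be rejected only when $w_i<0<w_i(\tilde x)$. The secant point then lies strictly between $\tilde x$ and $x$, and convexity gives $w_i(x^{k+1})\le0$, which is (3.1). In either case the step has the sign of $w_i$, so $\sigma_k>0$. ∎

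The next lemma reduces the two acceptance tests to a single one.

**Lemma 3.3.** *The iterates lie in $\Omega$, and there is a constant $\gamma>0$ such that*

$$\Psi(x^{k+1})-\Psi(x^k)\ge\gamma\sigma_k,\qquad\|d^{k+1}-d^k\|_B^2\le2\sigma_k. \tag{3.6}$$

*Consequently $\sum_k\sigma_k<\infty$.*

*Proof.* Let $\Gamma=\Psi(x^{k+1})-\Psi(x^k)$ and $\delta=d^{k+1}-d^k$. Applying (2.2) in both directions gives

$$\Gamma=\sigma_k-\tfrac12\|\delta\|^2_{H(x^{k+1})}=(w^{k+1})^T(x^{k+1}-x^k)+\tfrac12\|\delta\|^2_{H(x^k)}.$$

Either test therefore implies $\Gamma\ge0$. This keeps the iterates in $\Omega$ and gives the second inequality of (3.6).

Choose $\kappa$ with $H(x)\preceq\kappa B$ on $\Omega$. Under (3.1) we have $\Gamma\ge\frac12\|\delta\|_B^2$, and so $\sigma_k\le\Gamma+\frac\kappa2\|\delta\|_B^2\le(1+\kappa)\Gamma$. Under (3.2) we have $\Gamma\ge v\sigma_k$. Thus $\gamma=\min\{v,1/(1+\kappa)\}$ will do. The sum is finite because $\Psi$ is bounded on $\Omega$. ∎

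**Lemma 3.4.** *There are constants $\bar s$ and $\bar M$ such that $s_k\le\bar s$ and $M_k\le\bar M$ for all $k$.*

*Proof.* Since $M_k\ge M_0$, we may take $\bar s=\max\{s_0,\max_\Omega\|w\|/M_0\}$. Let $\Lambda$ be the maximum of $\operatorname{tr}G$ over the points of $\Re^2_+$ within distance $\bar s$ of $\Omega$. If a point $x+hw$ is rejected in Step 3, then

$$0>w(x+hw)^Tw\ge(1-h\Lambda)\|w\|^2,$$

so $1/h<\Lambda$. When $l>0$, the new value of $M_k$ is $2/h$ for the last rejected $h$. Hence we may take $\bar M=\max\{M_0,2\Lambda\}$. ∎

## §4. Convergence Properties

Every free step has the form $x^{k+1}=x^k+t(p)p$ for some $p$ satisfying (3.3). Indeed, when $l>0$ we take $p=w/M_k$ with the new $M_k$, and then $t(p)=1$. The difficulty is that truncation can make a step arbitrarily short while the residual is large. This can happen only at an interior point of $\Re^2_+$, and the step that *arrives* at an interior point cannot have been truncated. The following lemma makes this precise.

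**Lemma 4.1.** *If Algorithm 3.1 does not stop, there is a constant $C$ such that*

$$z_k^4\le C(\sigma_{k-1}+\sigma_k)\qquad\text{for all }k\ge2. \tag{4.1}$$

*Proof.* Since $z_k\le\bar M\bar s$, it suffices to bound either $z_k^2$ or $z_k^4$ by a fixed multiple of $\sigma_{k-1}$ or $\sigma_k$.

*Suppose that $x^k$ is an interior point.* Axis steps and truncated steps end on an axis. So step $k-1$ was a free step with $t(p)=1$, and (3.3) gives $\|w^{k-1}\|^2\le\bar M\sigma_{k-1}$. Let $\beta$ be a Lipschitz constant of $q$ on the compact set $d(\Omega)$, with respect to $\|\cdot\|_B$. By (3.6),

$$z_k\le\|w^{k-1}\|+\beta\|d^k-d^{k-1}\|_B\le\big(\sqrt{\bar M}+\sqrt2\,\beta\big)\sqrt{\sigma_{k-1}}. \tag{4.2}$$

*Suppose that $x^k$ lies on an axis.* All iterates after the first have $\Psi\ge\Psi(x^2)>\Psi(0)$, so by continuity their norms are at least some $\rho>0$.

If step $k$ is a free step, only the positive component of $x^k$ can cause truncation, and this component is at least $\rho$. Hence $t(p)\ge\min\{1,\rho/\bar s\}$, and (3.3) gives

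$$\sigma_k\ge\min\{1,\rho/\bar s\}\,z_k^2/\bar M.$$

If step $k$ is an axis step, then $x^{k+1}\ne0$, so it is an untruncated Newton step or a secant step. It therefore equals $(w_i/a)e_i$, where $a>0$ is a value of $G_{ii}$ on the segment $[0,x^k]\subset\Omega$; for (3.4) this is the mean value theorem. Thus $a\le\Lambda$, and (3.5) gives

$$\sigma_k=w_i^2/a\ge z_k^4/(\Lambda\bar M^2\bar s^2).\qquad∎$$

**Theorem 4.2.** *Let $B$ be positive definite and let (1.3) hold. If Algorithm 3.1 stops at $x^k$, then $d^k=d^*$. Otherwise $\sum_kz_k^4<\infty$, and*

$$\lim_{k\to\infty}z_k=0,\qquad\lim_{k\to\infty}d^k=d^*. \tag{4.3}$$

*Proof.* If the algorithm does not stop, Lemmas 3.3 and 4.1 give $\sum_kz_k^4<\infty$, so $z_k\to0$.

Let $\bar x$ be the final iterate, or any cluster point of an infinite sequence of iterates, and put $\bar d=d(\bar x)$. By (2.4) and the continuity of $w$, we have $q(\bar d)\le0$ and $\bar x^Tq(\bar d)=0$. So $\bar d$ is feasible, and

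$$\Phi(\bar d)=L(\bar d,\bar x)\le L(d^*,\bar x)\le\Phi(d^*).$$

Hence $\bar d=d^*$. Since the iterates lie in the compact set $\Omega$ and $d(\cdot)$ is continuous, $d^k\to d^*$. ∎

## §5. Discussion

The limits (4.3) are the full statement of Theorem 4.2 of Yuan (1991), and the summability of $z_k^4$ is a by-product. His local superlinear convergence theorem is a separate result, which we do not treat.

Several elementary ingredients come from Yuan's paper and were proved again above. They are the compactness of $\Omega$, the convexity of $w_i$ in $x_i$, the bound on $M_k$, the inequality behind (3.5), and the fact that the iterates cannot return to the origin. Estimating a projected gradient from the preceding step is familiar from the analysis of gradient projection by Calamai and Moré (1987). What we add is the use of (2.2) to merge the acceptance tests, and the choice in Lemma 4.1 between the arriving and the departing step.

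These two devices remove the need for the duality theorem, the derivative bounds on the whole quadrant, the angle lemma, the step length estimates (4.12)–(4.18) of Yuan (1991), and the argument by contradiction. They also remove the passage from $\liminf z_k=0$ to $\lim z_k=0$, which is attributed there, without details, to concavity and monotonicity. That passage needs more than these two properties, because $r$ is discontinuous on the axes. A sequence with increasing values of $\Psi$ can approach a boundary maximizer with $w\ne0$ alternately along the axis and through the interior, and then only a subsequence of its residuals tends to zero.

Finally, Step 7 of the printed algorithm can also be read as keeping the factor $t(p)$ of a rejected Newton direction $p$ for the gradient step, reduced if feasibility requires it. The proof covers this reading too. The only new case is the step $t(p)w/M_k$. The rejection of $x+t(p)p$ then gives $t(p)\Lambda\bar s^2>w^Tp\ge\|w\|^2/\bar M$, so $\|w^k\|^4\le\Lambda\bar M^2\bar s^2\sigma_k$. This bounds $z_k^4$ by a fixed multiple of $\sigma_k$. It does the same for $z_{k+1}^4$, by the first inequality of (4.2) together with (3.6) and the boundedness of $\sigma_k$. Hence (4.1) remains valid.
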